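# Repeated re-routing game: Three simultaneous greedy drivers can simulate cellular automata unless the congestion cost is quadratic

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the re-routing game, a planner recommends routes that minimize $\sum_e I_e^\gamma$, where $I_e$ is the traffic on link $e$ and $\gamma>1$. Greedy drivers then switch, all at once, to the routes that look cheapest. We ask what the traffic can do when this step is repeated indefinitely. If $\gamma=2$ or at most two drivers are greedy, and ties go to recently used routes, a classical energy argument shows that it ends in a fixed point or a cycle of length two. We prove that this guarantee fails in every other case. For each $\gamma\ne2$, three greedy drivers, started from the unique social optimum of a suitable 3-regular network, simulate any given one-dimensional cellular automaton on a finite tape. The simulation takes two rounds per step and a constant number of nodes per cell. The worst-case period and settling time on such networks with $N$ nodes are therefore $2^{\Theta(N)}$, and for rational $\gamma\ne2$ it is PSPACE-complete to decide whether the traffic ever settles.

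## I. INTRODUCTION

Coordinating routes reduces congestion without new roads [1], but it asks some drivers to accept a worse route than they could find themselves. Po, Yeung and Saad [2] modeled the resulting disobedience by a re-routing game, in which greedy drivers respond simultaneously to the recommended traffic. They reported that repeated switching by a small fraction of the drivers leads to equilibria close to the optimum. Po and Yeung [3] then traced the errors of the mean-field theory to herd behavior. They developed an exhaustive cavity method for a few vehicles, and suggested that it extends to games with several rounds. Both works formulate the model for a general exponent $\gamma$ and concentrate on $\gamma=2$.

This leaves a basic question: what can a small herd do when it keeps re-routing? The familiar picture is a group of drivers who jump back and forth between two roads. We ask whether anything else is possible, and whether $\gamma=2$ is representative.

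Much is known when drivers move one at a time. They always reach an equilibrium [4]. With many players this can take exponentially long [5,6], and finding an equilibrium is PLS-complete even for a constant number of players with restricted sets of links and large link costs [7]. For three drivers on identical links, however, the potential of Ref. [4] takes only $O(N^3)$ values, so sequential switching stops quickly. For simultaneous moves, symmetric pairwise interactions force a period of at most two [8,9]. Ashkenazi-Golan, Mergoni Cecchelli and Plumb [10] proved the same for two-player random potential games, and their simulations with three or four players usually converge quickly. We know of no earlier exponential lower bound or hardness result for simultaneous best responses in a congestion game with a fixed number of players.

In this paper we settle the worst case for every $\gamma>1$ and every number of greedy drivers. The period is at most two if $\gamma=2$ or at most two drivers are greedy, under a natural rule for ties. This part adapts Refs. [8,9]. Our main result is that for every other $\gamma$, three drivers can simulate cellular automata. They have the same origin and destination, all links are identical and undirected, and play starts from the planner's unique optimum. Two ingredients have precedents: congested links keep identical players in separate roles [6], and a clock overcomes the reciprocity of symmetric couplings [11].

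Section II defines the repeated game. Section III contains the energy argument and the construction, Sec. IV derives the theorems, and Sec. V discusses their scope.

## II. MODEL

We consider $M$ vehicles on a connected undirected network with $N$ nodes. The route $P_\nu$ of vehicle $\nu$ is a simple path from its origin to a common destination $\mathcal D$. In a configuration $\sigma=(P_1,\dots,P_M)$, let $I_e$ be the number of vehicles on link $e$, and $I_e^{\setminus\nu}$ the number other than $\nu$. Following Refs. [2,3], and omitting a factor $1/M$, the *social cost* and the *individual cost* of a route $Q$ are

$$
\mathcal H(\sigma)=\sum_e I_e^{\gamma},\qquad 
\mathcal C_\nu(Q|\sigma)=\sum_{e\in Q}\bigl(1+I_e^{\setminus\nu}\bigr)^{\gamma-1},\qquad \gamma>1. \tag{1}
$$

We count vehicles regardless of direction. References [2,3] write the individual cost with the net flow of the other vehicles. The two agree when vehicles sharing a link travel the same way, as they do at the optimum and throughout our construction.

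The planner recommends a minimizer $\sigma^0$ of $\mathcal H$. Compliant drivers keep their routes forever. In round $t+1$, every greedy driver takes a route minimizing $\mathcal C_\nu(\cdot|\sigma^t)$, which gives $\sigma^{t+1}$. Among the cheapest routes, a driver prefers its current route, then its route of the round before, and then the lexicographically first.

The sequence $\sigma^t$ is eventually periodic, and its *period* is the length of the limit cycle. The traffic *settles* if the period is one.

### A. Measurement of the three-body interaction

Put

$$
p=2^{\gamma-1}-1>0,\qquad q=3^{\gamma-1}-2^{\gamma-1}>0,\qquad \kappa=q-p. \tag{2}
$$

A link costs a driver $1$, $1+p$ or $1+p+q$ when it carries zero, one or two other vehicles. Its social cost is $1$ with one vehicle and $2+2p$ with two. Thus $\kappa$ measures how the presence of a third driver changes the interaction between two others. The function $x^{\gamma-1}$ is strictly convex or strictly concave unless $\gamma=2$, so $\kappa=0$ only at $\gamma=2$.

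## III. ANALYTICAL SOLUTION

### A. Pairwise interactions

Suppose that $\gamma=2$ or that at most two drivers are greedy. Let $n_e$ count the compliant drivers on $e$, and set $\alpha_e=(1+n_e)^{\gamma-1}$ and $\beta_e=(2+n_e)^{\gamma-1}-\alpha_e$. Write $\alpha(\cdot)$ and $\beta(\cdot)$ for their sums over a set of links. With $\mu,\nu$ ranging over greedy drivers,

$$
\mathcal C_\nu(Q|\sigma)=\alpha(Q)+\sum_{\mu\ne\nu}\beta(Q\cap P_\mu).
$$

Let $K_t$ be the number of drivers with $P^{t+1}_\nu\ne P^t_\nu$, and define

$$
E_t=\sum_\nu\bigl[\alpha(P_\nu^t)+\alpha(P_\nu^{t+1})\bigr]+\sum_{\mu\ne\nu}\beta(P^t_\mu\cap P^{t+1}_\nu). \tag{3}
$$

**Lemma 1.** *If $\sigma^{t+2}\ne\sigma^t$, then $(E_{t+1},K_{t+1})$ is lexicographically smaller than $(E_t,K_t)$. If $\sigma^{t+2}=\sigma^t$, then $\sigma^{t+3}=\sigma^{t+1}$.*

*Proof.* Equation (3) is symmetric in its two configurations, so

$$
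E_{t+1}-E_t=\sum_\nu\bigl[\mathcal C_\nu(P_\nu^{t+2}|\sigma^{t+1})-\mathcal C_\nu(P_\nu^{t}|\sigma^{t+1})\bigr]\le0 .
$$

If equality holds, each $P^t_\nu$ is cheapest against $\sigma^{t+1}$, and the tie rule gives $P^{t+2}_\nu\in\{P^t_\nu,P^{t+1}_\nu\}$. Then $K_t-K_{t+1}$ is the number of drivers with $P_\nu^{t+2}\ne P_\nu^t$. This proves the first claim.

Now let $\sigma^{t+2}=\sigma^t$. If $P^t_\nu$ is cheapest against $\sigma^t$, driver $\nu$ keeps it in rounds $t+1$ and $t+3$. Otherwise $P^{t+1}_\nu$ is cheapest, and the tie rule selects it in round $t+3$. ∎

### B. The network

For the rest of this section let $\gamma\ne2$. There are three drivers A, B and C, all greedy, with a common origin $\mathcal O$.

A *cellular automaton* has a finite alphabet $\Sigma$ and a rule $F:\Sigma^3\to\Sigma$. We assume a letter $\bot\in\Sigma$ that is persistent, meaning $F(u_1,\bot,u_3)=\bot$ for all $u_1,u_3$. Such a letter can be added to any automaton to mark its boundary. For $x\in\Sigma^n$ put $x_0=x_{n+1}=\bot$ and $w_j(x)=(x_{j-1},x_j,x_{j+1})$. From a given word $x^0$, the automaton evolves by $x^{k+1}_j=F(w_j(x^k))$.

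The network is a chain of $n$ blocks, one per cell. Through each block run parallel *lanes*: one for each $u=(u_1,u_2,u_3)\in\Sigma^3$, and a *parking lane* $\pi$. We call $r=(\bot,\bot,\bot)$ the *rest lane*.

Driver A will encode a word by its choice of lanes. Driver B will record that choice, and so raise the cost of the lanes that A must avoid two rounds later. Driver C will act as a clock.

A *road* of length $\ell$ is a path of $\ell$ new links. All lengths depend on a large integer $\lambda$, chosen in terms of $\gamma$ and $|\Sigma|$ only. Constants in $O(\cdot)$ also depend only on $\gamma$ and $|\Sigma|$, and never on $\lambda$ or $n$. A block is an alternating sequence of corridors and stations, beginning and ending with a corridor.

**Corridors.** A corridor consists of disjoint parallel roads:

- a B-road and a C-road, each of length $\lambda^7$;
- a road of length $\lambda^7+\lambda^6$ for each lane in $\Sigma^3$;
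- a road of length $\lambda^7+\lambda^6-\lambda^3$ for $\pi$.

**Stations.** In a station, a road called a *track* continues each lane from the corridor on the left to the corridor on the right. The B-road on the left ends at a node $b$, and the one on the right starts at a node $b'$. The nodes $c,c'$ are defined likewise for C.

An *option* of B consists of a segment $Z$ in the interior of a track and an integer *offset* $h\geq 0$. It adds two roads. An *on-ramp* of length $\lambda^5+h-|Z|$ joins $b$ to the left end of $Z$, and an *off-ramp* of length $\lambda^5$ joins the right end of $Z$ to $b'$. The option thus has total length $2\lambda^5+h$. Options of C are built in the same way. Where no options of C are listed, its only option is a private connection from $c$ to $c'$, made of two ramps of length $\lambda^5$.

Tracks have *nominal length* $10\lambda^2$, except in tolls, where it is $\lceil2p+2\rceil\lambda^4$. A track has its nominal length unless we shorten it. Let $g=\lceil2/p\rceil$, so that $pg\ge2$. There are four kinds of stations.

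1. **Inhibitor** $\mathrm{Inh}(u,v)$, with $u\ne v$. B has a *probe* of length $g$ on track $u$ with offset $0$, and a *target* of length $\lambda^2$ on track $v$ with offset $1$.

2. **Starter** $\mathrm{Start}(v)$. B has a probe of length $g$ on track $\pi$ with offset $0$, and a target of length $2\lambda^2$ on track $v$ with offset $\lfloor pg\rfloor+1$. This offset lies strictly between $pg$ and $2pg$.

3. **Toll** $\mathrm{Toll}(v)$. B has one option, of length $\lambda^4$ on track $v$, with offset $0$. Track $v$ is shortened by $\lfloor 3p\lambda^4/2\rfloor$.

4. **Self-inhibitor** $\mathrm{Self}(u)$, with $u\ne r,\pi$. Track $u$ contains, consecutively from the left, a segment $X^+$, a *spacer* of length $\lambda^2$, and a segment $Y$. The segment $X$ is $X^+$ without its first and last links. Track $r$ contains a segment $R$. The lengths are
$$
|X|=\lambda,\qquad |Y|=\Bigl\lfloor\frac{(p+q)\lambda}{2p}\Bigr\rfloor,\qquad |R|=\Bigl\lceil\frac{2(p+q)\lambda}{p}\Bigr\rceil .
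$$
B has the options $X$ with offset $0$ and $Y$ with offset $\lfloor(3p+q)\lambda/4\rfloor$. C has the options $R$ with offset $0$ and $X^+$ with offset $1$. Track $u$ is shortened by $\lfloor p\min(|X|,|Y|)\rfloor$, and track $r$ by $\lfloor p|R|\rfloor$.

**Blocks.** Block $j$ contains the following $O(1)$ stations, in any order, where $u,v$ range over $\Sigma^3$:

- for $u\ne r$ and $v_2\ne F(u)$, the station $\mathrm{Inh}(u,v)$ if $v\ne u$, and $\mathrm{Self}(u)$ if $v=u$;
- $\mathrm{Inh}(r,v)$ and $\mathrm{Start}(v)$ for $v\ne r$;
- $\mathrm{Inh}(\pi,v)$ for $v\ne w_j(x^0)$;
- $\mathrm{Toll}(v)$ for every $v$.

**Joining the blocks.** A *fan* is a tree of maximum degree at most three, with a root of degree one and all leaves at a fixed depth $\delta=O(1)$. At the left of a block, the lanes with the same $(u_1,u_2)$ start at the leaves of a fan labeled by that pair. At the right, the lanes with the same $(u_2,u_3)$ end at the leaves of a fan labeled by that pair. The parking lane, the B-road and the C-road each have their own one-leaf fan on each side. The fans belong to the block. Facing roots of consecutive blocks are identified when their labels agree.

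The origin is the common root of three further fans, whose leaves are left roots of block $1$. One leads to the root B, one to the root C, and one to the root $\pi$ and all roots $(\bot,u_2)$. The destination is attached to block $n$ in the same way, using the roots $(u_2,\bot)$.

All degrees are now at most three. For each missing link at a node, attach by a bridge a copy of $K_4$ with one link subdivided. No route can enter these dead ends. The network is then 3-regular and has $\Theta(n)$ nodes for fixed $\lambda$.

For $x\in\Sigma^n$, let $P(x)$ be the route that follows lane $w_j(x)$ through each block $j$. Let $P(\pi)$ be the route along the parking lanes. A configuration is *legal* if A takes one of these routes, while B and C use their own roads in every corridor and one of their options in every station.

### C. The cheapest routes

Each corridor separates $\mathcal O$ from $\mathcal D$, so a route traverses an odd number of its roads. If a route traverses just one road in every corridor of a block, its part in the block is a single passage from a left root to a right root. Every route also has at least $\delta$ links in the fans at $\mathcal O$, and at least $\delta$ in those at $\mathcal D$. Legal routes have exactly $\delta$ at each end and do not share them. We may therefore compare routes block by block.

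Given a legal configuration, let $L_j(v)$ be the cost to A of following lane $v$ through block $j$.

**Lemma 2.** *Let $\sigma$ be legal.*

*(a) The cheapest routes of B against $\sigma$ are its legal routes that take a cheapest option in each station. The same holds for C.*

*(b) Suppose that $y\in\Sigma^n$ satisfies, for every $j$ and every lane $v$,*

$$
L_j(v)-L_j(w_j(y))\ge
\begin{cases}\sqrt\lambda,& v=\pi\text{ or }v_2\ne y_j,\\ -\sqrt\lambda/3,&\text{otherwise.}\end{cases} \tag{4}
$$

*Then $P(y)$ is the unique cheapest route of A.*

*Proof.* (a) In a corridor, B pays $\lambda^7$ on its own road. Any other crossing costs at least $\lambda^7+\lambda^6/2$: the lanes are longer, the C-road is occupied and costs $(1+p)\lambda^7$, and three roads cost at least $3\lambda^7$. A legal passage costs only $O(\lambda^5)$ outside the corridors of the block. So any passage that deviates in a corridor is worse than every legal one.

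Inside a station, every ramp has length $\lambda^5+O(\lambda^4)$ and every option costs $2\lambda^5+O(\lambda^4)$. A cheapest path from $b$ to $b'$ therefore uses exactly two ramps, and stays on one track between them. Such a path is an option, unless it joins a ramp of $X$ to a ramp of $Y$ in a self-inhibitor. It then crosses the spacer and costs at least $2\lambda^5+\lambda^2-O(\lambda)$, whereas the options there cost $2\lambda^5+O(\lambda)$. The argument for C is the same.

(b) If block $j$ has $m$ corridors, then $L_j(v)=m(\lambda^7+\lambda^6)+O(\lambda^4)$ for every lane. The B- and C-roads cost A $(1+p)\lambda^7$ each. Consider a route that uses one of them, or crosses a corridor more than once, or uses a ramp. It pays at least $m(\lambda^7+\lambda^6)+\lambda^5-O(\lambda^4)$ in the block. Every other route follows a single lane there.

Given a route, call block $j$ *faulty* unless the route follows a lane $v\in\Sigma^3$ with $v_2=y_j$ there. By Eq. (4) and the preceding paragraph, a faulty block costs at least $\sqrt\lambda$ more than it does on $P(y)$. If neither block $j$ nor an adjacent block is faulty, the labels of the fans force the lane $w_j(y)$. A nonfaulty block next to a faulty one saves at most $\sqrt\lambda/3$, and each faulty block has at most two neighbors. So a route with a faulty block costs strictly more than $P(y)$, and a route with none is $P(y)$. ∎

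### D. The recommended configuration

Let $\sigma^0$ be the following legal configuration. A takes $P(\pi)$. B takes the target in every $\mathrm{Inh}(\pi,v)$ and $\mathrm{Start}(v)$, the probe in every other inhibitor, and $X$ in every self-inhibitor. C takes $R$ in every self-inhibitor. These three routes meet only at $\mathcal O$ and $\mathcal D$.

**Lemma 3.** *Up to the names of the drivers, $\sigma^0$ is the unique minimizer of $\mathcal H$.*

*Proof.* We show that any configuration costs at least as much as $\sigma^0$ in each block, with equality only if its link loads there are those of $\sigma^0$. Since the routes of $\sigma^0$ are disjoint, these loads determine the routes. We use $I^\gamma\ge I$ throughout. In particular, no configuration pays less than $\sigma^0$ in the fans.

*Corridors.* Call a corridor *standard* if it is traversed exactly three times: once on the B-road, once on the C-road and once on a lane. It then costs $3\lambda^7+\lambda^6-\lambda^3$ if the lane is $\pi$, and $\lambda^3$ more otherwise. A nonstandard corridor has at least four traversals, or a shared road, or two lanes in use. In these cases it costs at least $4\lambda^7$, $(3+2p)\lambda^7$ or $3\lambda^7+2\lambda^6-2\lambda^3$, respectively. The excess is larger than the $O(\lambda^5)$ that $\sigma^0$ spends outside the corridors of the block.

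We may thus assume that all corridors of the block are standard. In each station, three paths then join $b$, $c$ and the start of a track to $b'$, $c'$ and the end of a track, in some order.

*Tolls.* Every connected component of $\mathrm{Toll}(v)$ contains as many entry points as exit points of these paths. Hence the entry and exit lanes coincide. If that lane is not $v$, the cost equals that of $\sigma^0$. If it is $v$, two paths share the segment of length $\lambda^4$, and the cost is higher by $2p\lambda^4-\lfloor3p\lambda^4/2\rfloor>0$.

*Other stations.* A ramp is used at each of $b,b',c,c'$, so the cost is at least $4\lambda^5-O(\lambda^2)$. The configuration $\sigma^0$ pays $4\lambda^5+O(\lambda^2)$. The possible savings in the block therefore total $O(\lambda^2)$, which cannot pay for one corridor lane other than $\pi$. So we may assume that every corridor uses $\pi$.

A fifth ramp traversal would add $\lambda^5-O(\lambda^2)$, and crossing a spacer would add $\lambda^2-O(\lambda)$. We exclude both, and delete the spacers. On each remaining piece of track, as many paths leave as enter. It follows that the four ramps used belong to one option of B and one option of C. On each piece all entry points lie to the left of all exit points, so the loads do not depend on how the two are matched. They are the loads of a legal configuration with A on $\pi$.

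It remains to compare options. In $\mathrm{Inh}(\pi,v)$ and $\mathrm{Start}(v)$, sharing the probe with A adds $2pg$ to the social cost, which exceeds the offset of the target. In the other inhibitors and the self-inhibitors, $\sigma^0$ uses offsets $0$ and shares no link, while every other choice has a positive offset. ∎

### E. The responses of B and C

**Lemma 4.** *Let $\sigma^t$ be legal, and let A be on lane $a$ in a given block. In round $t+1$, the cheapest options of B and C in that block are unique, and they obey the following rules.*

*(i) In $\mathrm{Inh}(u,v)$, B takes the target if and only if $a=u$. In a starter, B takes the probe.*

*(ii) In $\mathrm{Self}(u)$, C takes $X^+$ if and only if $a=r$.*

*(iii) Suppose that C is on $X^+$ in $\mathrm{Self}(u)$ in round $t$. Then B takes the longer of $X,Y$ if $a=u$, and the shorter otherwise. If C is on $R$, then B takes $X$.*

*Proof.* Subtract $2\lambda^5$ from the cost of every option.

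(i) In an inhibitor, the probe costs $pg\ge2$ if $a=u$ and $0$ otherwise. The target costs $1$ if $a=u$, and at least $1$ in any case. In a starter, the probe costs at most $pg$, which is less than the offset of the target.

(ii) The option $X^+$ costs between $1$ and $1+(p+q)(\lambda+2)$. The option $R$ costs $p|R|\ge2(p+q)\lambda$ if $a=r$, and $0$ otherwise.

(iii) Let $\xi=1$ if $a=u$, let $\zeta=1$ if C is on $X^+$, and let them be $0$ otherwise. The cost of $X$ minus the cost of $Y$ is

$$
D(\xi,\zeta)=\lambda\,(p\xi+p\zeta+\kappa\xi\zeta)-\frac{(3p+q)\lambda}{4}-\frac{(p+q)\lambda}{2}\,\xi+O(1).
$$

Up to $O(1)$, this gives

$$
D(1,1)=\frac{\kappa\lambda}{4},\quad D(0,1)=-\frac{\kappa\lambda}{4},\quad 
D(0,0)=-\frac{(3p+q)\lambda}{4},\quad D(1,0)=-\frac{(p+3q)\lambda}{4}.
$$

Moreover,

$$
p\,(|Y|-|X|)=\kappa\lambda/2+O(1). \tag{5}
$$

If $\kappa>0$, then $Y$ is the longer segment, and B takes it only when $\xi=\zeta=1$. If $\kappa<0$, then $X$ is the longer segment, and B takes $Y$ only when $\xi=0$ and $\zeta=1$. ∎

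Part (iii) is where the three-body term acts. As an illustration, take $\gamma=3$, so that $p=3$ and $q=5$. Let $|X|=6$ and $|Y|=8$, with offset $21$ on $Y$. While C occupies $X$, driver B compares $18$ with $21$ if A is absent, and $48$ with $45$ if A is present. The presence of A thus pushes B from $X$ to $Y$. Once C has left, this move raises the cost of the lane to A by $24-18=6$. Driver A is penalized for repeating its own earlier choice.

## IV. RESULTS

We first record the cases in which the herd can do no more than alternate.

**Theorem 1.** *Let $\gamma=2$, or let at most two drivers be greedy. With the tie rule of Sec. II, the period is at most two, on any network and from any initial configuration. The limit cycle is reached within $O(M^3N)$ rounds if $\gamma=2$, and within $O(N^2)$ rounds if $M\le2$.*

*Proof.* The pair $(E_t,K_t)$ takes finitely many values, so Lemma 1 gives the first claim. We have $0\le K_t\le M$. For $\gamma=2$, the energy $E_t$ is an integer between $0$ and $2M^2N$. For $M\le2$, it has the form $i+pi'$ with integers $0\le i,i'=O(N)$. Counting the possible pairs gives the bounds. ∎

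Outside these cases the behavior is entirely different.

**Theorem 2.** *Fix $\gamma>1$ with $\gamma\ne2$, and a cellular automaton with a persistent letter $\bot$. For every $n$ and $x^0\in\Sigma^n$ there is a 3-regular network with $\Theta(n)$ nodes, constructible in polynomial time, on which three greedy drivers with a common origin and destination behave as follows.*

1. *The social optimum is unique up to the names of the drivers, and play from it never meets a tie.*
2. *For every $k\ge0$, driver A takes $P(\bot^n)$ in round $2k+1$ and $P(x^k)$ in round $2k+2$. Distinct words $x$ have distinct routes $P(x)$.*
3. *The traffic settles if and only if $x^k=\bot^n$ for some $k$. Otherwise its period is twice the eventual period of $x^k$.*

*Proof.* We use the network of Sec. III B, whose optimum is given by Lemma 3. We prove by induction on the round that the configuration is legal and that A moves as stated. Lemmas 2(a) and 4 give unique legal responses for B and C. It therefore suffices to verify Eq. (4) in each round.

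Define the *surcharge* of a lane in a station as the cost of its track to A minus the nominal length. In any legal configuration, the tolls give each lane of $\Sigma^3$ the same total surcharge $-p\lambda^4/2+O(1)$, and give $\pi$ none. All other costs in a block differ between lanes by $O(\lambda^3)$. Hence Eq. (4) always holds for $v=\pi$.

For $v\in\Sigma^3$, the cost $L_j(v)$ in $\sigma^t$ equals a quantity independent of $v$, plus the total surcharge $s_t(v)$ of the stations other than tolls. These stations contribute as follows.

- An occupied target contributes $p\lambda^2$ to its lane in an inhibitor, and $2p\lambda^2$ in a starter.
- Occupied probes contribute $O(1)$ in total.
- Self-inhibitors contribute $O(\lambda)$ in any legal configuration.
- When C is on $R$, the station $\mathrm{Self}(u)$ contributes $O(1)$ to every lane, with one exception. By Eq. (5), it contributes $|\kappa|\lambda/2+O(1)$ to lane $u$ if B is on the longer of $X,Y$.

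Fix a block $j$, let $a_t$ be the lane of A there in round $t$, and write $[\cdot]$ for an indicator. In $\sigma^0$,

$$
s_0(v)=p\lambda^2\bigl([v\ne w_j(x^0)]+2[v\ne r]\bigr)+O(\lambda).
$$

This is smallest at $v=r$, by a margin of $p\lambda^2-O(\lambda)$. So A takes $P(\bot^n)$ in round $1$.

For $t\ge0$, Lemma 4(i) shows that the targets occupied in round $t+1$ are exactly those of the stations $\mathrm{Inh}(a_t,\cdot)$. Therefore

$$
\begin{aligned}
a_t=\pi&:\quad s_{t+1}(v)=p\lambda^2[v\ne w_j(x^0)]+O(\lambda),\\
a_t=r&:\quad s_{t+1}(v)=p\lambda^2[v\ne r]+O(\lambda).
\end{aligned} \tag{6}
$$

The first line gives the route $P(x^0)$ in round $2$. The second gives $P(\bot^n)$ in all later odd rounds.

Now let $t=2k+2$, so that $a_{t-1}=r$ and $a_t=u:=w_j(x^k)$. We verify Eq. (4) in $\sigma^{t+1}$ for $y=x^{k+1}$.

If $u=r$, then $w_j(x^{k+1})=r$ because $\bot$ is persistent, and Eq. (6) applies.

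If $u\ne r$, Lemma 4(ii) puts C on $X^+$ in round $t$ and on $R$ in round $t+1$, in every self-inhibitor of the block. By Lemma 4(iii), B is on the shorter segment in round $t+1$ in all of them except $\mathrm{Self}(u)$, where it is on the longer one. The block contains $\mathrm{Self}(u)$ exactly when $u_2\ne F(u)$. Every lane $v\ne u$ with $v_2\ne F(u)$ carries an occupied target, and no other lane does. Hence

$$
s_{t+1}(v)=O(1)\ \ \text{if } v_2=F(u),\qquad 
s_{t+1}(v)\ge|\kappa|\lambda/2-O(1)\ \ \text{otherwise.}
$$

Since $F(u)=x_j^{k+1}$ and $\kappa\ne0$, Eq. (4) holds for large $\lambda$. So A takes $P(x^{k+1})$ in round $2k+4$. This proves items 1 and 2.

By Lemma 4, the routes of B and C in round $t+1\ge2$ are determined by the routes of A in rounds $t$ and $t-1$. The traffic thus has the same eventual period as the route of A. That route is eventually constant if $x^k$ reaches $\bot^n$. Otherwise it alternates between $P(\bot^n)$ and the different routes $P(x^k)$, which proves item 3. ∎

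### A. Long cycles and the prediction of traffic

For fixed $\gamma$ and $M$, the *settling problem* is the following. Given a network, the origins and destination, the set of greedy drivers and an optimal recommendation, decide whether the traffic settles.

**Theorem 3.** *(a) Fix $\gamma>1$ with $\gamma\ne2$. Consider three greedy drivers started from an optimum on a 3-regular network with at most $N$ nodes. The longest possible period and the longest possible finite settling time are both $2^{\Theta(N)}$. Every positive even number is the period on some such network.*

*(b) Fix a rational $\gamma>1$ and an integer $M$. The settling problem is solvable in polynomial time if $\gamma=2$ or $M\le2$, and is PSPACE-complete otherwise.*

*Proof.* Consider a deterministic Turing machine confined to $n$ cells, with the end cells marked. It is simulated step for step by a cellular automaton whose letters record the tape symbol and, where the head is present, its state [12]. Add letters $\bot$ and $\top$ with the following rules. A cell holding $\bot$ or $\top$ becomes $\bot$. Any other cell becomes $\top$ if it holds the head in the accepting state or has a neighbor holding $\top$. Otherwise it follows the machine. The word then reaches $\bot^n$ if and only if the machine accepts, and it does so only after acceptance.

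(a) A machine that increments an $n$-digit binary counter forever has period at least $2^n$. A machine that counts up from zero and accepts on overflow runs for at least $2^n$ steps. Theorem 2 gives both lower bounds, since its networks have $\Theta(n)$ nodes.

For the upper bounds, two consecutive configurations determine the future. A 3-regular network has at most $3N/2$ links, so there are at most $2^{9N}$ such pairs.

For the period $2\tau$, take $n=1$ and $\Sigma=\mathbb Z_\tau\cup\{\bot\}$, with $F(u)=u_2+1$ for $u_2\ne\bot$.

(b) Route costs are integer combinations of finitely many fixed algebraic numbers, so they can be compared exactly in polynomial time. One round therefore takes polynomial time, and Theorem 1 gives the easy cases. In general, we can play as many rounds as there are pairs of configurations and then test for a fixed point. This uses polynomial space.

For hardness, pad a PSPACE-complete language to obtain a fixed deterministic machine that stays within its input cells and has a PSPACE-complete acceptance problem [13]. Theorem 2 reduces that problem to the settling problem with $M=3$. For $M>3$, start the additional vehicles at new leaves attached to $\mathcal D$, where they share no link with anyone. ∎

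Table I summarizes the worst cases. Its last row uses the potential $\sum_e\sum_{i\le I_e}i^{\gamma-1}$, which falls at every individual switch [4] and depends only on how many links carry one, two and three vehicles. The exponential behavior is thus caused by the simultaneity of the decisions.

| Greedy drivers | Period | Rounds or switches to reach the limit |
|---|---|---|
| Two, simultaneous, any $\gamma$ | $\le2$ | $O(N^2)$ |
| Three, simultaneous, $\gamma=2$ | $\le2$ | $O(N)$ |
| Three, simultaneous, $\gamma\ne2$ | $2^{\Theta(N)}$ | $2^{\Theta(N)}$ |
| Three, one at a time, any $\gamma$ | $1$ | $O(N^3)$ |

TABLE I. Worst-case behavior on 3-regular networks with at most $N$ nodes, for fixed $\gamma>1$ and no compliant drivers.

## V. CONCLUSION

We have determined the worst-case behavior of the repeated re-routing game. The quadratic cost studied in Refs. [2,3] is exceptional. It is the only exponent $\gamma>1$ for which drivers interact purely in pairs, and the only one for which a herd of any size must end up stationary or alternating. For every other exponent, a third driver can reverse the sign of the interaction between two others, and this suffices to simulate cellular automata. For rational $\gamma\ne2$, no polynomial-time method, whether mean-field or exhaustive, can decide on all networks whether three drivers will settle, unless $\mathrm P=\mathrm{PSPACE}$.

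These results concern designed networks with very long roads, exactly simultaneous decisions, and a planner who minimizes the true social cost. The complexity lies in the routes, since the social cost in our examples stays within a factor $1+O(\lambda^{-3})$ of the optimum. We have not shown that long cycles occur on the random regular graphs of Ref. [3]. How often they occur there for $\gamma\ne2$, and how much asynchrony removes them, remain open.

## References

[1] C. H. Yeung and D. Saad, Phys. Rev. Lett. **108**, 208701 (2012).

[2] H. F. Po, C. H. Yeung, and D. Saad, Phys. Rev. E **103**, 022306 (2021).

[3] H. F. Po and C. H. Yeung, *Re-routing game: The inadequacy of mean-field approach in modeling the herd behavior in path switching*, arXiv:2407.16852 (2024).

[4] R. W. Rosenthal, Int. J. Game Theory **2**, 65 (1973).

[5] A. Fabrikant, C. Papadimitriou, and K. Talwar, in *Proceedings of the 36th ACM Symposium on Theory of Computing* (2004), p. 604.

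[6] H. Ackermann, H. Röglin, and B. Vöcking, J. ACM **55**, 25 (2008).

[7] H. Ackermann and A. Skopalik, Internet Math. **5**, 323 (2008).

[8] E. Goles and J. Olivos, Discrete Math. **30**, 187 (1980); E. Goles-Chacc, F. Fogelman-Soulié, and D. Pellegrin, Discrete Appl. Math. **12**, 261 (1985).

[9] S. Poljak and M. Sůra, Combinatorica **3**, 119 (1983).

[10] G. Ashkenazi-Golan, D. Mergoni Cecchelli, and E. Plumb, *Simultaneous best-response dynamics in random potential games*, arXiv:2505.10378 (2025).

[11] E. Goles, P. Montealegre, V. Salo, and I. Törmä, Theor. Comput. Sci. **609**, 118 (2016).

[12] A. R. Smith III, J. ACM **18**, 339 (1971).

[13] M. R. Garey and D. S. Johnson, *Computers and Intractability* (Freeman, San Francisco, 1979).
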